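# The set covering polyhedron of circulant matrices: A short proof of its description by minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Nasini, Tolomei and Torres showed that the set covering polyhedron of a circulant matrix $C_n^k$, $2\le k\le n-1$, is described by the boolean constraints, the rank constraint, and the row family inequalities of its circulant minors $C_s^p$ with $\gcd(s,p)=1$. We give a short, self-contained proof. One longest path computation in a digraph with $2n$ arcs either finds a minor whose inequality cuts off a given fractional cover, or writes that cover as a convex combination of at most two fractional covers with integer coordinate sums. No description of the polyhedron for circular matrices is needed, and no circuit has to be modified.

**Keywords:** circulant matrix · set covering polyhedron · circulant minor

## 1 Introduction

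For a $0,1$ matrix $A$ with $n$ columns and a cost vector $c$, the *set covering problem* is

$$(\mathrm{SCP})\qquad \min\{c^Tx : Ax\ge \mathbf 1,\ x\in\mathbb Z^n_+\}.$$

The convex hull of its feasible solutions is the *set covering polyhedron* $Q^*(A)$. The problem is NP-hard, and explicit linear descriptions of $Q^*(A)$ are known only for special matrices. This note concerns the circulant matrices $C_n^k$, whose rows are the cyclic intervals of length $k$.

Two families of inequalities have been studied for these matrices. Argiroffo and Bianchi introduced *minor inequalities* [1] and, later, *row family inequalities* [2]. Torres [10] showed that the latter, with the boolean and rank constraints, describe $Q^*(A)$ for every circular matrix $A$. Bianchi, Nasini, Tolomei and Torres [4, Theorem 7] then proved that, for $C_n^k$, only the row families coming from circulant minors with coprime parameters are needed. This parallels a theorem of Stauffer [9] on stable sets in webs.

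The closest earlier proof is the one in [4], developed in full and in greater generality in [5]. It follows the treatment of the packing case by Eisenbrand, Oriolo, Stauffer and Ventura [7], which builds on Bartholdi, Orlin and Ratliff [3]; see also Gijswijt [8]. Node potentials are used to split a fractional cover into two points with integer coordinate sums. The split must satisfy four families of constraints, so the auxiliary digraph has four kinds of arcs. Its circuits give a large class of inequalities. Separate arguments then eliminate two kinds of arcs, and the remaining circuits are related to minors.

We keep the idea of splitting by potentials, as well as the correspondence between circuits and minors [4, 6]. What we add is a way around the elimination arguments. We start from the *proportional* split of the point and correct it just enough to meet two of the four families of constraints. A short induction shows that the other two then hold automatically. Thus only two kinds of arcs ever appear, and every obstructing circuit already gives a minor. We treat circulant matrices only, and do not reprove the results of [5, 10] on general circular matrices.

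Section 2 contains the definitions and three elementary lemmas, whose proofs are in the appendix. Section 3 obtains violated inequalities from circuits. Section 4 gives the splitting argument and the main theorem, and Section 5 records the resulting separation routine.

## 2 Preliminaries

Fix integers $2\le k\le n-1$. Columns are indexed by $[n]=\{1,\dots,n\}$, and integers are read modulo $n$ when they denote columns. We write $(a,b]=\{a+1,\dots,b\}$ and $x(S)=\sum_{j\in S}x_j$. The rows of $C_n^k$ are the incidence vectors of the sets
$$R_i=(i-k,i],\qquad i\in[n].$$

The *boolean constraints* are $x_i\ge0$ and $x(R_i)\ge1$, for $i\in[n]$. They define a polyhedron $Q$, and we put $Q^*=Q^*(C_n^k)=\operatorname{conv}(Q\cap\mathbb Z^n)$. The *rank constraint* $x([n])\ge\lceil n/k\rceil$ is valid for $Q^*$, as one sees by adding all the rows and rounding.

Let $N\subset[n]$ and $B=[n]\setminus N$. The *minor* $C_n^k/N$ has column set $B$. Its rows are the inclusionwise minimal sets among the $R_i\cap B$, each taken once. It is a *circulant minor* if it equals some $C_s^p$, $2\le p<s$, up to permutations of rows and columns. We then write $C_n^k/N\approx C_s^p$.

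The row family of such a minor is
$$F(B)=\{R_{b+k}:b\in B\}.$$
Let $W$ be the set of columns lying in exactly $p+1$ members of $F(B)$. By Lemma 1 below, every other column lies in exactly $p$ members. If $r=s-p\lfloor s/p\rfloor$ is nonzero, the *minor related row family inequality* is

$$(r+1)\sum_{j\in W}x_j+r\sum_{j\notin W}x_j\ \ge\ r\left\lceil \frac sp\right\rceil. \tag{1}$$

This is inequality (4) of [4]; see Remark 2 in the appendix about a second description of $W$ given there. We allow $N=\emptyset$, in which case (1) is a multiple of the rank constraint.

It is convenient to recognize minors as follows. Let $B\subseteq[n]$ have $s\ge1$ elements. List all the integers congruent to an element of $B$ as $\dots<b_0<b_1<\dots$, so that $b_{i+s}=b_i+n$. For an integer $p\ge0$, call $B$ *$p$-regular* if every member of $F(B)$ contains exactly $p$ elements of $B$, that is, if

$$b_{i+p}\le b_i+k<b_{i+p+1}\qquad\text{for all } i\in\mathbb Z. \tag{2}$$

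**Lemma 1.** *Let $B\subseteq[n]$ have $s\ge1$ elements.*

(i) *If $B$ is $p$-regular, then the columns of $W(B):=\bigcup_{i=1}^{s}(b_{i+p},b_i+k]$ lie in exactly $p+1$ members of $F(B)$, and the other columns lie in exactly $p$. Hence, for all $x\in\mathbb R^n$,*
$$\sum_{R\in F(B)}x(R)=p\,x([n])+x(W(B)). \tag{3}$$

(ii) *If $2\le p<s$, then $C_n^k/([n]\setminus B)\approx C_s^p$ if and only if $B$ is $p$-regular.*

The next two facts are known; see [2] and [5, Lemma 3.1], respectively.

**Lemma 2.** *Every inequality (1) is valid for $Q^*$.*

**Lemma 3.** *If $x\in Q$ and $x([n])$ is an integer, then $x\in Q^*$.*

## 3 A combinatorial source of violated inequalities

Let $D$ be the digraph on $[n]$ with a *row arc* $(i-k,i)$ and a *short arc* $(i,i-1)$ for each $i\in[n]$. Parallel arcs are kept distinct, and all circuits are simple and directed. This is the digraph $D(n,k)$ of [6]. The next lemma is a form of the correspondence in [6, Corollary 4.8], with a direct proof.

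**Lemma 4.** *Let $\Gamma$ be a circuit of $D$ with $s\ge1$ row arcs, and let $B$ be the set of their tails. Then $B$ is $p$-regular for some $p\ge0$ with $\gcd(s,p)=1$. Moreover, $W(B)$ is the set of tails of the short arcs of $\Gamma$.*

*Proof.* Let $f(i)$ be the largest index with $b_{f(i)}\le b_i+k$. Then $f:\mathbb Z\to\mathbb Z$ is nondecreasing, $f(i)\ge i$, and $f(i+s)=f(i)+s$.

After the row arc $(b_i,b_i+k)$, the circuit descends along short arcs until it first meets $B$. This happens at $b_{f(i)}$, where it takes its next row arc. So $f$ permutes the residues modulo $s$ in a single cycle. Since $f(i+s)=f(i)+s$, it follows that $f$ is a bijection of $\mathbb Z$.

A nondecreasing bijection of $\mathbb Z$ is a translation, so $f(i)=i+p$ for some $p\ge0$. This is (2). As there is a single cycle, $\gcd(s,p)=1$. Finally, the short arcs following $(b_i,b_i+k)$ have as tails the elements of $(b_{i+p},b_i+k]$. ∎

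Now fix $x\in Q$ and put
$$\sigma=x([n]),\qquad \beta=\lfloor\sigma\rfloor,\qquad \lambda=\sigma-\beta,\qquad \mu=1-\lambda,\qquad \theta=\frac{\mu\beta}{\sigma}.$$
Since $\sigma\ge1$, we have $\beta\ge1$ and $0<\theta\le\mu\le1$. Give the arcs of $D$ the following *gains*:

$$\mu-\theta\,x(R_i)\ \text{ on the row arc }(i-k,i),\qquad -(1-\theta)\,x_i\ \text{ on the short arc }(i,i-1). \tag{4}$$

The gain of a walk is the sum of the gains of its arcs.

**Theorem 1.** *Let $x\in Q$. If a circuit of $D$ has positive gain, then the tails of its row arcs are the columns of a circulant minor $C_s^p$ with $\gcd(s,p)=1$, and $x$ violates the inequality (1) of this minor.*

*Proof.* Short arcs have nonpositive gain, so the circuit contains a row arc. Take $B,s,p$ from Lemma 4, and put $W=W(B)$ and $r=s-p\beta$. By (3), the gain of the circuit is
$$s\mu-\theta\bigl(p\sigma+x(W)\bigr)-(1-\theta)\,x(W)=r\mu-x(W).$$
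Hence $x(W)<r\mu$, and in particular $r>0$.

On the other hand, (3) and $x\in Q$ give $x(W)\ge s-p\sigma=r-p\lambda$. Thus $r-p\lambda<r-r\lambda$, which forces $r<p$.

So $s=p\beta+r$ with $0<r<p$ and $\beta\ge1$. It follows that $2\le p<s$, that $r$ is the remainder of $s$ modulo $p$, and that $\lceil s/p\rceil=\beta+1$. By Lemma 1(ii), $B$ is the column set of a circulant minor $C_s^p$. At $x$, the left-hand side of its inequality (1) is
$$x(W)+r\sigma<r(\mu+\sigma)=r\lceil s/p\rceil. \qquad ∎$$

## 4 A complete description by circulant minors

We keep the notation of Section 3. The aim is to write $x=y+z$, where $y/\mu$ and $z/\lambda$ are points of $Q$ with coordinate sums $\beta$ and $\beta+1$. The proportional choice $y=\theta x$, $z=(1-\theta)x$ has the right sums, but $y(R_i)\ge\mu$ may fail. The gains (4) are chosen to repair this.

**Theorem 2.** *Let $x\in Q$. If no circuit of $D$ has positive gain, then $x\in Q^*$.*

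*Proof.* By Lemma 3 we may assume $\lambda>0$. Let $u_i$ be the maximum gain of a walk ending at $i$. The walk may start anywhere and may have no arcs, so $u_i\ge0$. The maximum exists because deleting a circuit from a walk does not decrease its gain. Define
$$y_i=\theta x_i+u_i-u_{i-1},\qquad z_i=x_i-y_i\qquad(i\in[n]).$$
The sums telescope, so
$$y([n])=\mu\beta,\qquad z([n])=\lambda(\beta+1),\qquad y(R_i)=\theta\,x(R_i)+u_i-u_{i-k}.$$

For every arc $(h,i)$, the number $u_i$ is at least $u_h$ plus the gain of the arc. For the row arc $(i-k,i)$ and the short arc $(i+1,i)$, this says respectively that

$$y(R_i)\ge\mu\qquad\text{and}\qquad z_{i+1}\ge0. \tag{5}$$

We claim that, for every $i$, we also have

$$z(R_i)\ge\lambda\qquad\text{and}\qquad y_{i+1}\ge0. \tag{6}$$

Among the walks of maximum gain ending at $i$, choose one with the fewest arcs. We use induction on this number of arcs. If the last arc is $(h,i)$, then the rest of the walk has maximum gain among the walks ending at $h$. In that case (6) holds for $h$ by induction, and the inequality in (5) belonging to this arc is an equality.

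*Case 1: the walk has no arcs.* Then $u_i=0$, so
$$z(R_i)=(1-\theta)\,x(R_i)+u_{i-k}\ge1-\theta\ge\lambda,\qquad y_{i+1}=\theta x_{i+1}+u_{i+1}\ge0.$$

*Case 2: the last arc is the row arc $(i-k,i)$.* Then $y(R_i)=\mu$, so $z(R_i)=x(R_i)-\mu\ge\lambda$. By (5) and the induction hypothesis for $i-k$,
$$y_{i+1}=y_{i-k+1}+y(R_{i+1})-y(R_i)\ge y_{i-k+1}\ge0.$$

*Case 3: the last arc is the short arc $(i+1,i)$.* Then $z_{i+1}=0$, so $y_{i+1}=x_{i+1}\ge0$. By (5) and the induction hypothesis for $i+1$,
$$z(R_i)=z(R_{i+1})+z_{i-k+1}-z_{i+1}\ge z(R_{i+1})\ge\lambda.$$

This proves (6). By (5) and (6), both $y/\mu$ and $z/\lambda$ belong to $Q$. Their coordinate sums are the integers $\beta$ and $\beta+1$, so both belong to $Q^*$ by Lemma 3. Hence so does their convex combination $x=\mu\,(y/\mu)+\lambda\,(z/\lambda)$. ∎

The two theorems combine to give the main result.

**Theorem 3** ([4, Theorem 7]). *For all integers $2\le k\le n-1$, the polyhedron $Q^*(C_n^k)$ is the solution set of the system consisting of*

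- *the boolean constraints,*
- *the rank constraint,*
- *the inequalities (1) of the circulant minors $C_s^p$ of $C_n^k$ with $\gcd(s,p)=1$.*

*Proof.* The boolean and rank constraints are valid for $Q^*$, and so are the inequalities (1), by Lemma 2. Conversely, let $x$ satisfy the system. Then $x\in Q$, and by Theorem 1 no circuit of $D$ has positive gain. By Theorem 2, $x\in Q^*$. ∎

*Remark 1.* The rank constraint was not used in the converse, so it follows from the other inequalities. Indeed, if $k$ divides $n$, it is implied by the boolean constraints. Otherwise it is, up to scaling, the inequality (1) obtained when $B$ consists of the multiples of $\gcd(n,k)$.

## 5 A polynomial separation routine for circulant matrices

A separation routine for the facets of $Q^*(C_{4k}^k)$ is given in [4]. For all circular matrices, separation is reduced in [5] to finding a negative circuit. For circulant matrices, the proof above gives a routine of the latter kind that returns the minor directly.

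**Corollary 1.** *Given $2\le k\le n-1$ and $x\in\mathbb Q^n$, one can decide whether $x\in Q^*(C_n^k)$ with $O(n^2)$ arithmetic operations. If $x\notin Q^*(C_n^k)$, one also obtains a violated boolean constraint, or a circulant minor with coprime parameters whose inequality (1) is violated.*

*Proof.* First check the boolean constraints. If they hold, compute the gains (4) and search for a circuit of positive gain with the Bellman–Ford algorithm. This takes $O(n^2)$ operations, since $D$ has $n$ nodes and $2n$ arcs. Apply Theorem 1 if such a circuit is found, and Theorem 2 otherwise. ∎

## 6 Appendix: Proofs of the preliminary lemmas

*Proof of Lemma 1.* (i) Cut the row $(b_i,b_i+k]$ into $(b_i,b_{i+p}]$ and $(b_{i+p},b_i+k]$. For $i=1,\dots,s$, the first pieces together cover every column exactly $p$ times. By (2), the second pieces lie in distinct gaps between cyclically consecutive elements of $B$. They are therefore disjoint, and their union is $W(B)$.

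(ii) Put $B_i=\{b_{i+1},\dots,b_{i+p}\}$, read modulo $n$. As $0<p<s$, the sets $B_1,\dots,B_s$ are distinct, and they form the rows of a copy of $C_s^p$.

Suppose (2) holds. Then the row $(b_i,b_i+k]$ meets $B$ exactly in $B_i$, and every row $(v,v+k]$ with $b_i\le v<b_{i+1}$ contains $B_i$. So the rows of the minor are exactly the sets $B_i$.

Conversely, suppose the minor is isomorphic to $C_s^p$. Its rows are $s$ distinct sets of $p$ cyclically consecutive elements of $B$, so they are exactly the sets $B_i$. Every row of $C_n^k$ thus contains at least $p$ elements of $B$, which gives $b_{i+p}\le b_i+k$. A row that meets $B$ exactly in $B_i$ lies strictly between $b_i$ and $b_{i+p+1}$, which gives $b_i+k<b_{i+p+1}$. ∎

*Proof of Lemma 2.* Let $x\in Q\cap\mathbb Z^n$, $t=x([n])$ and $q=\lfloor s/p\rfloor$. Inequality (1) reads $x(W)+rt\ge r(q+1)$, which is clear if $t\ge q+1$. If $t\le q$, we use $x(W)\ge s-pt$, which follows from Lemma 1, to get
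$$x(W)+rt\ \ge\ s-(p-r)t\ \ge\ s-(p-r)q\ =\ r(q+1). \qquad ∎$$

*Proof of Lemma 3.* We use the standard device of rounding partial sums with a common shift. Define $X:\mathbb Z\to\mathbb R$ by $X(0)=0$ and $X(j)-X(j-1)=x_j$. For $t\in[0,1)$, put
$$x^t_j=\lfloor X(j)+t\rfloor-\lfloor X(j-1)+t\rfloor .$$
These are nonnegative integers. They are $n$-periodic in $j$, because $X(j+n)-X(j)=x([n])$ is an integer. Since $X(i)-X(i-k)=x(R_i)\ge1$, we also have
$$x^t(R_i)=\lfloor X(i)+t\rfloor-\lfloor X(i-k)+t\rfloor\ge1 .$$
Thus $x^t\in Q\cap\mathbb Z^n$. The identity $\int_0^1\lfloor a+t\rfloor\,dt=a$ gives $x=\int_0^1x^t\,dt$. As $x^t$ takes only finitely many values, $x\in Q^*$. ∎

*Remark 2.* This remark is not needed for the proofs. We have defined $W$ by column sums, as the definition of a row family inequality requires. By Lemma 4, it is also the set of tails of short arcs that is used in the proof in [4].

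In [4], $W$ is further identified with $W'=\{j\in N: j-k-1\in N\}$. Condition (2) gives $W\subseteq W'$, but equality can fail. For $C_{14}^7$ and the $2$-regular set $B=\{2,4,8,10,14\}$, one finds $W=\{1,3,5,6,7,9,11\}$ and $W'=W\cup\{13\}$. Using $W'$ there would give a weakening of the row family inequality. The definition by column sums is therefore the one to use in Theorem 3.
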